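# AN ASYMPTOTIC COMPLETE CLASS THEOREM FOR BAYESIAN HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

Given countably many sequences of density estimators on the unit interval, we construct one prior on histograms with equal bins, independent of the sample size, whose posterior mean is asymptotically at least as accurate as each of them, leading constant included. The comparison of upper limits of risks holds at every continuous, strictly positive density and for every regularly varying rate with index strictly between −1 and 0. It holds simultaneously for a class of smooth convex losses containing the integrated squared error, the squared Hellinger distance, and the Kullback–Leibler and χ² divergences. When positive lower and upper bounds on the density are prescribed, a variant of the prior makes the comparison uniform over equicontinuous classes, so that exact minimax constants at such rates are attained by a Bayes estimator. This variant also satisfies a finite-sample Kullback–Leibler inequality that requires no smoothness. The priors are discrete, depend on the given estimators and are not designed for computation.

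*AMS subject classifications.* Primary 62G07, 62G20; secondary 62C07, 62C10.

*Key words and phrases.* Bayesian histogram, complete class, density estimation, exact minimax constant, oracle inequality, posterior distribution.

**1. Introduction.** Let $X_1,X_2,\dots$ be independent observations with density $f$ on $[0,1]$, and write $X^n=(X_1,\dots,X_n)$. Let $\mathcal H$ be the set of densities that, for some $k$, are constant on each of $k$ equal bins. A prior $\pi$ on $\mathcal H$ gives the Bayes estimator

$$\hat f_n=\int g\,\pi(dg\mid X^n).$$

Using Dirichlet weights, Scricciolo (2003) obtained the posterior rate $n^{-1/3}(\log n)^{5/6}$ at positive Lipschitz densities, and $n^{-3/8}(\log n)^{7/8}$ at smoother ones after turning histograms into polygons. Both bounds miss the corresponding frequentist rates by a logarithm. That paper notes that the gap narrows if the prior may change with $n$, and leaves open whether the prior is to blame. Behind this lies a broader question. Must a statistician who fixes a prior once concede anything to one who uses an arbitrary estimator and retunes it at each sample size? We show that, in the setting below, not even a constant factor has to be conceded.

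By an *estimator* we mean a sequence $T=(T_n)_{n\ge0}$ of real Borel functions $T_n(x)=T_n(X^n;x)$, not necessarily densities. A Borel function $L:(0,\infty)\times\mathbb R\to[0,\infty]$ is a *regular loss* if

(a) $L(y,\cdot)$ is convex and $L(y,y)=0$;

(b) $L$ is twice continuously differentiable on $(0,\infty)^2$, with $\partial_z^2L(y,z)>0$ at $z=y$;

(c) $L(y,z)\le c\,(y+y^{-1}+z+z^{-1})^p$ on $(0,\infty)^2$, for some $c,p>0$.

The risk is $R_L(f,T_n)=E_f\int L(f(x),T_n(x))\,dx$. Examples, set equal to $+\infty$ where undefined, are

$$(y-z)^2,\qquad(\sqrt y-\sqrt z)^2,\qquad y\log(y/z)-y+z,\qquad (y-z)^2/z.$$

The third gives the Kullback–Leibler risk $R_{\rm KL}$. A *nonparametric rate* is a positive sequence $\rho_n$, regularly varying with index in $(-1,0)$, such as $n^{-\gamma}(\log n)^c$ with $0<\gamma<1$.

Our main result, Theorem 3, says that for any estimators $T^1,T^2,\dots$ there is one prior on $\mathcal H$ such that

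$$\limsup_{n\to\infty}\frac{R_L(f,\hat f_n)}{\rho_n}\ \le\ \inf_{j\ge1}\ \limsup_{n\to\infty}\frac{R_L(f,T^j_n)}{\rho_n}\tag{1}$$

for every continuous $f>0$, every regular loss and every nonparametric rate. In this sense the posterior means of fixed priors on histograms form an asymptotically complete class.

The complete class theory of Wald (1950) concerns one sample size at a time, and mixing the priors it provides does not prove (1). The posterior weights of a mixture reflect cumulative predictive performance, so a component can keep the lead long after it has ceased to be the most accurate. This is the catch-up phenomenon of van Erven, Grünwald and de Rooij (2012), whose remedy leaves the class of mixtures of i.i.d. laws.

We stay in that class by making the prior contain its own corrections. Compute $T$ from the first observations, and for the remaining ones replace each density $g$ of the prior by $(1-\lambda)g+\lambda T$. This defines a new law for the sample, which we replace by a mixture of i.i.d. laws that predicts about as well. We add this mixture to the prior and repeat indefinitely. No such perturbation can then raise the marginal likelihood by much, so the expected derivative of its logarithm at $\lambda=0$ is small. By exchangeability, that derivative is a multiple of

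$$E_f\int\frac{(f-\hat f_n)(T-\hat f_n)}{\hat f_n},$$

which controls the excess risk at the single sample size $n$.

Posterior rates without logarithmic factors have been obtained with specially designed priors by Ghosal, Ghosh and van der Vaart (2000) and Gao and Zhou (2016). Hoffmann, Rousseau and Schmidt-Hieber (2015) treat general losses with priors depending on $n$. These results concern orders of magnitude over given classes. Ritov, Bickel, Gamst and Kleijn (2014) transfer the $\sqrt n$-consistency of an estimator to the posterior at prior-almost every parameter. Closest to our work is Ryabko (2019), who shows, for finite alphabets, that a discrete Bayes mixture matches the *cumulative* Kullback–Leibler risk of any predictor up to $O(\log n)$. A cumulative bound does not control the risk at a given sample size, nor under another loss. We know of no earlier result of the form (1).

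Several of our tools are borrowed. They are the link between redundancy and entropy (Yang and Barron, 1999), the reverse information projection (Li, 1999), the approximation of a mixture by sampling its components (Wyner, 1975), and sums of square roots of prior masses (Walker, Lijoi and Prünster, 2007). The idea of a forecast that withstands corrections of itself is familiar from defensive forecasting (Vovk, Takemura and Shafer, 2005).

Section 2 constructs the priors and proves the risk bounds. Section 3 discusses their scope. The Appendix proves three auxiliary propositions.

**2. Risk of the Bayes estimator.** Fix the estimators $T^1,T^2,\dots$. Write $\|\cdot\|$ for the $L_2$-norm and $d_H(f,g)=\|\sqrt f-\sqrt g\|$. For a density $g$ and a discrete measure $\mu$ on densities, put $p_g=\prod_tg(x_t)$ and $m_\mu=\sum_g\mu(g)p_g$. The number of variables will be clear from the context.

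For an integer $B\ge2$, let $\mathcal F_B$ be the set of densities with values in $[1/B,B]$. On it, $d_H$ and the $L_2$-distance are equivalent. Let $T^{j,B}_t$ be $T^j_t$ truncated to $[1/B,B]$, and let

$$M^{j,B}_t(f)=E_f\|T_t^{j,B}-f\|^2 .$$

For $f\in\mathcal F_B$, truncation does not increase any regular loss.

The prior has two versions. In the *bounded version*, one value of $B$ is fixed and $\mathcal O_{B,D}=\mathcal F_B$ for all integers $D\ge1$. In the *free version*, $B$ runs over all integers $B\ge2$, with $\mathcal O_{2,D}=\mathcal F_2$ and

$$\mathcal O_{B,D}=\{f\in\mathcal F_B:\ d_H(f,\mathcal F_{B-1})>1/\log(D+1)\},\qquad B\ge3.$$

In both versions define, for integers $N,D\ge1$,

$$\mathcal G_{B,N,D}=\Big\{g\in\mathcal H\cap\mathcal O_{B,D}:\ \sum_{t=0}^{N-1}M_t^{j,B}(g)<D\ \text{ for some }j\le D\Big\}.$$

Its $L_2$-closure $\overline{\mathcal G}_{B,N,D}$ contains every $f\in\mathcal O_{B,D}$ that satisfies the same strict inequality. Indeed, the bin averages of $f$ lie in $\mathcal F_B$ and converge to $f$, the set $\mathcal O_{B,D}$ is open in $\mathcal F_B$, and $M_t^{j,B}$ is continuous on $\mathcal F_B$.

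On these classes, any law for the sample can be replaced by a mixture of few histograms.

PROPOSITION 1. *There is an integer $A_B\ge B$, depending only on $B$, with the following property. If $\mathcal G_{B,N,D}$ is nonempty and $q\ge0$ is a function on $[0,1]^N$ with $\int q\le1$, then some probability measure $\nu$, carried by at most $e^{A_BD}$ points of $\mathcal G_{B,N,D}$, satisfies*

$$E_f\sqrt{q/m_\nu}\le3,\qquad E_f(p_f/m_\nu)\le e^{A_BD},\qquad f\in\overline{\mathcal G}_{B,N,D}.\tag{2}$$

We now describe the perturbations. A *probe* assigns to each $s\ge0$ and $g\in\mathcal F_B$ a function $\psi_g$ on $[0,1]$, which may depend on $X^s$. For each $B$, enumerate the following probes as $\psi^1,\psi^2,\dots$, with $\psi^1=0$:

(i) the zero probe;

(ii) $\psi_g=w\,(T_s^{j,B}-g)$, where $j\ge1$ and $w$ belongs to a countable dense subset $\mathcal W$ of the unit ball of $C[0,1]$ that contains the constant 1;

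(iii) $\psi_g=\operatorname{sign}(g-h)\,(|g-h|-\tau)_+$, where $\tau\in\{2^{-1},2^{-2},\dots\}$ and $h$ belongs to a countable, uniformly dense set of continuous members of $\mathcal F_B$.

Given a probe, put $\xi_g=\psi_g/g-\int\psi_g$ for $g\in\mathcal F_B$, and $\xi_g=0$ otherwise. Then $|\xi_g|\le2B^2$ and $\int g\xi_g=0$.

An *index* is a vector of integers $a=(B,i,s,N,l,D)$ with $i,D\ge1$, $0\le s<N$, $|l|\ge4B^2$ and $\mathcal G_{B,N,D}\neq\emptyset$. Its weight and complexity are

$$\omega_a=(B\,i\,N\,|l|\,D)^{-6},\qquad\kappa_a=A_BD.$$

Note that $\sum_a\omega_a\le1$ and that $\sum_a\sqrt{\omega_a}$ is bounded by an absolute constant. With $\xi_g$ formed from $\psi^i$ and $x_1,\dots,x_s$, define

$$q_a^\mu(x_1,\dots,x_N)=\sum_g\mu(g)\prod_{t=1}^Ng(x_t)\prod_{t=s+1}^N\Big(1+\frac{\xi_g(x_t)}{l}\Big).\tag{3}$$

This function is nonnegative, and its integral is the total mass of $\mu$.

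Let $\mu_0$ be the point mass at the uniform density. Given $\mu_r$, let $\nu_{r,a}$ be the measure that Proposition 1 provides for $q_a^{\mu_r}$ and $\mathcal G_{B,N,D}$, and set $\mu_{r+1}=\sum_a\omega_a\nu_{r,a}$. Finally, put

$$\bar\mu=\sum_{r\ge0}2^{-r-1}\mu_r,\qquad\Pi=\sum_{r\ge0}\sum_a2^{-r-2}\,\omega_a\,e^{-\sqrt{\kappa_a}}\,\nu_{r,a}.\tag{4}$$

The prior $\pi$ is $\Pi$ divided by its total mass. It is carried by countably many positive histograms, and $m_\Pi$ is finite because $\kappa_a\ge B$.

Let $\Pi_B$ be the sum of the terms of $\Pi$ whose index has first entry $B$, so that $\Pi_B\le\Pi\le\bar\mu$. We write $\langle\cdot\rangle$ for the average over $g$ under the posterior of $\Pi_B$ given $X^n$, and $u=\langle g\rangle$. In the bounded version, $u=\hat f_n$.

Fix $B$ and $j$, and abbreviate $M_t=M_t^{j,B}$. Constants $C,c>0$ depend only on $B$, $j$ and any displayed subscript. The basic condition on $n\ge1$, $f$ and $\varepsilon\in(0,1]$ is

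$$n\varepsilon^2\ge\max\Big\{\log^2(n+2),\ \sum_{t=0}^nM_t(f)\Big\},\qquad f\in\mathcal O_{B,\lceil n\varepsilon^2\rceil}.\tag{5}$$

Thus $\varepsilon^2$ bounds the average risk of the truncated estimator up to time $n$. The next two propositions hold for both versions.

PROPOSITION 2. *Under (5),*

$$E_f\int d_H^4(f,g)\,\pi(dg\mid X^n)+E_f\langle\|g-f\|^4\rangle+E_f\|u-f\|^4\le C\varepsilon^4.\tag{6}$$

*Moreover, with $b(g)=\max\{\sup g,\sup(1/g)\}$, for every $p>0$,*

$$E_f\,\frac{\int b(g)^p\,p_g\,d(\Pi-\Pi_B)}{m_\Pi}\le C_pn^{-2}+C_pn^p\exp\Big\{Cn\varepsilon^2-\frac{cn}{\log^2(n+2)}\Big\}.\tag{7}$$

When $f$ is drawn from the prior, the error of the posterior mean is orthogonal to every function of the data. The next result gives an approximate orthogonality of this kind at each fixed $f$ satisfying (5).

PROPOSITION 3. *Assume (5), let $0\le s\le n$ and put*

$$\theta=\Big\{\frac{\sqrt n}{(n+1-s)\,\varepsilon}\Big\}^{1/2}.$$

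*For the probe $\psi=\psi^i$ computed from $X^s$,*

$$\Big|E_f\int\frac{f-u}{u}\,\langle\psi_g\rangle\Big|\le C_i\,(\theta+\varepsilon)\big\{\varepsilon^2+E_f\langle\|\psi_g\|^2\rangle\big\}.\tag{8}$$

Our first theorem needs neither smoothness nor compactness.

THEOREM 1. *Let $\pi$ be the bounded version of the prior. For every $j$, every $f\in\mathcal F_B$, all $n$ and $\varepsilon$ satisfying (5), and all $0\le s\le n$,*

$$R_{\rm KL}(f,\hat f_n)\le R_{\rm KL}(f,T^j_s)+C\,(\theta+\varepsilon)\{\varepsilon^2+M_s(f)\}.\tag{9}$$

PROOF. Let $T=T_s^{j,B}$ and $L(y,z)=y\log(y/z)-y+z$. Since $\partial_zL=(z-y)/z$, convexity gives

$$L(f,u)-L(f,T)\le\frac{(f-u)(T-u)}{u}.$$

Apply (8) to $\psi_g=T-g$. Here $\langle\psi_g\rangle=T-u$, and (6) gives $E_f\langle\|\psi_g\|^2\rangle\le2M_s(f)+C\varepsilon^2$. Finally, $R_{\rm KL}(f,T)\le R_{\rm KL}(f,T_s^j)$. $\square$

If $\varepsilon^2\asymp n^{-\gamma}$ with $0<\gamma<1$, and $n-s=\delta n$, then $\theta+\varepsilon=O(\delta^{-1/2}n^{-(1-\gamma)/4}+n^{-\gamma/2})$. A vanishing fraction of additional observations therefore makes this factor tend to zero. For continuous densities, the same prior serves all regular losses.

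THEOREM 2. *Let $\pi$ be the bounded version of the prior, let $\mathcal C\subset\mathcal F_B$ be equicontinuous and let $L$ be a regular loss. Fix $j$. Suppose that $\varepsilon_n\to0$ satisfies (5) for all $f\in\mathcal C$ and all large $n$, and that $0\le s_n\le n$ satisfies $(n+1-s_n)\varepsilon_n/\sqrt n\to\infty$. Then, uniformly in $f\in\mathcal C$,*

$$R_L(f,\hat f_n)\le R_L(f,T^j_{s_n})+o\big(\varepsilon_n^2+M_{s_n}(f)\big).\tag{10}$$

*Consequently, for every such $\mathcal C$ and $L$ and every nonparametric rate $\rho_n$,*

$$\limsup_{n\to\infty}\,\sup_{f\in\mathcal C}\frac{R_L(f,\hat f_n)}{\rho_n}\le\inf_{j\ge1}\,\limsup_{n\to\infty}\,\sup_{f\in\mathcal C}\frac{R_L(f,T_n^j)}{\rho_n}.\tag{11}$$

PROOF. All $o$-terms below are uniform over $\mathcal C$. We first show that

$$E_f\int(u-f)^4=o(\varepsilon_n^2).\tag{12}$$

Fix an integer $J\ge1$ and let $\tau\in\{2^{-J-1},\dots,2^{-2J}\}$. Take a probe of type (iii) with $\|h-f\|_\infty\le\tau/2$. By the Arzelà–Ascoli theorem, finitely many probes serve all $f\in\mathcal C$. We have

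$$|\psi_g|\le|g-f|\,\mathbb I\{|g-f|>\tau/2\},\qquad|\langle\psi_g\rangle-(u-f)|\le3\tau/2 .$$

By the first inequality, (6), and (8) with $s=0$,

$$E_f\int\frac{u-f}{u}\,\langle\psi_g\rangle=o(\varepsilon_n^2).$$

Where $|u-f|>3\tau$, the second inequality shows that the integrand is at least $(u-f)^2/(2B)$. Elsewhere its absolute value is at most $3B\tau\langle|\psi_g|\rangle$. Hence

$$E_f\int(u-f)^2\,\mathbb I\{|u-f|>3\cdot2^{-J}\}\le6B^2E_f\int\big\langle\tau|g-f|\,\mathbb I\{\tau<2|g-f|\}\big\rangle+o(\varepsilon_n^2).$$

Average this over the $J$ values of $\tau$. Since $\sum_\tau\tau\,\mathbb I\{\tau<2|z|\}\le4|z|$, inequality (6) bounds the left side by $\{C/J+o(1)\}\varepsilon_n^2$. As $|u-f|\le B$, we obtain

$$E_f\int(u-f)^4\le\{C4^{-J}+C/J+o(1)\}\,\varepsilon_n^2,$$

with $C$ independent of $J$. This proves (12).

Next, let $T=T^{j,B}_{s_n}$ and $v=\varepsilon_n^2+M_{s_n}(f)$. By (6), $E_f\|T-u\|^2\le E_f\langle\|T-g\|^2\rangle\le Cv$. Since $\partial_zL$ vanishes on the diagonal, we may write $\partial_zL(y,z)=\Gamma(y,z)(z-y)/z$ with $\Gamma$ continuous on $[1/B,B]^2$. By convexity, (10) follows once we show that

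$$E_f\int\Gamma(f,u)\,\frac{(f-u)(T-u)}{u}=o(v).\tag{13}$$

Let $\eta>0$. There is a constant $K_\eta$ such that $|\Gamma(y,z)-\Gamma(y,y)|\le\eta+K_\eta|y-z|$. Put $\Gamma_0=\max_y\Gamma(y,y)$. For each $f\in\mathcal C$, the function $\Gamma(f,f)$ is uniformly within $\eta$ of $\Gamma_0w$, where $w$ can be taken from a fixed finite subset of $\mathcal W$. The absolute value of the left side of (13) is then at most

$$\Gamma_0\Big|E_f\int w\,\frac{(f-u)(T-u)}{u}\Big|+2B\eta\,E_f\int|f-u||T-u|+BK_\eta\,E_f\int(f-u)^2|T-u|.$$

The first term is $o(v)$, by (8) for probes of type (ii). By the Cauchy–Schwarz inequality, (6) and (12), the second is at most $C\eta v$ and the third is $o(v)$. As $\eta$ is arbitrary, (13) holds.

To prove (11), take any $j$ for which the upper limit on the right is finite. By (a) and (b), $L(y,z)$ is at least a positive multiple of $(y-z)^2$ on $[1/B,B]^2$, so $\sup_{\mathcal C}M_n=O(\rho_n)$. Regular variation implies that $\sum_{t=1}^n\rho_t=O(n\rho_n)$, that $\rho_s/\rho_n\to1$ when $s/n\to1$, and that $n^{-1+\delta}\le\rho_n\le n^{-\delta}$ eventually, for some $\delta>0$; see Bingham, Goldie and Teugels (1987), Chapter 1. We may therefore apply (10) with $\varepsilon_n^2$ a large multiple of $\rho_n$ and $s_n=n-\lceil n/\log n\rceil$. This gives (11). $\square$

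REMARK 1. Consider countably many pairs $(\mathcal C_j,L_j)$ of equicontinuous subclasses of $\mathcal F_B$ and regular losses, each having a minimax risk that is a nonparametric rate. Choose $T^j_n$ to be minimax for the $j$th pair within a factor $1+1/n$. By (11), a single Bayes estimator is asymptotically minimax, with the exact constant, for all the pairs. The constants need not be known.

An adaptive estimator extends this to uncountably many classes. For example, Efromovich (1985) gives one estimator with the following property. For every integer $\beta\ge1$ and $Q>0$, its maximal mean integrated squared error over the periodic Sobolev class of densities with $\|f^{(\beta)}\|^2\le Q$ is $(1+o(1))P(\beta,Q)\,n^{-2\beta/(2\beta+1)}$, where $P(\beta,Q)$ is Pinsker's constant. If this estimator is on the list, $\hat f_n$ obeys the same upper bound on the intersection of each of these classes with $\mathcal F_B$.

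REMARK 2. For squared error, $\Gamma(y,z)=2z$, and (13) becomes

$$E_f\|T-f\|^2=E_f\|\hat f_n-f\|^2+E_f\|T-\hat f_n\|^2+o(v).$$

In the setting of Theorem 2, the Bayes estimator thus improves on $T$ by its mean squared distance from $T$, up to $o(v)$.

At a fixed density, the bound $B$ need not be known.

THEOREM 3. *Let $\pi$ be the free version of the prior. Then (1) holds for every continuous, strictly positive density $f$ on $[0,1]$, every regular loss $L$ and every nonparametric rate $\rho_n$. Whenever the right side of (1) is finite, we also have*

$$E_f\int d_H^2(f,g)\,\pi(dg\mid X^n)=O(\rho_n).$$

PROOF. Let $B\ge2$ be the least integer with $f\in\mathcal F_B$. If $B\ge3$, then $d_H(f,\mathcal F_{B-1})>0$, because $\mathcal F_{B-1}$ is closed. In all cases, therefore, $f\in\mathcal O_{B,D}$ for all large $D$.

Take $j$ with $\limsup R_L(f,T_n^j)/\rho_n<\infty$. As at the end of the last proof, (5) holds for large $n$ with $\varepsilon_n^2$ a multiple of $\rho_n$. The assertion about the posterior follows from (6).

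The proof of Theorem 2 used the prior only through (6) and (8), which hold for $u$ in both versions. With $\mathcal C=\{f\}$, it gives

$$\limsup R_L(f,u)/\rho_n\le\limsup R_L(f,T_n^j)/\rho_n.$$

Now

$$\hat f_n=\frac{m_{\Pi_B}}{m_\Pi}\,u+\frac{\int g\,p_g\,d(\Pi-\Pi_B)}{m_\Pi}.$$

By convexity, nonnegativity and the growth condition (c), $R_L(f,\hat f_n)$ exceeds $R_L(f,u)$ by at most a constant times the left side of (7). Since $\varepsilon_n\log n\to0$, this excess is $O(n^{-2})=o(\rho_n)$. $\square$

REMARK 3. The list may contain the ordinary histograms with $\lceil cn^{1/3}\rceil$ bins for all rational $c>0$, together with polygon and kernel estimators at countably many tunings. At every positive Lipschitz density the posterior then contracts at rate $n^{-1/3}$, without a logarithm. Moreover, by (1), each asymptotic risk bound at a nonparametric rate that one of these estimators satisfies under a regular loss passes to $\hat f_n$ with its constant.

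**3. Closing remarks.** Within the scope of Theorem 3, neither Bayesian updating, nor commitment to one prior, nor the use of histograms forces any first-order loss. This does not decide how any particular Dirichlet prior behaves. Our prior is assembled from the estimators it has to match, and finding a tractable prior with comparable properties is a separate problem.

Histograms enter the proofs only through being dense in $\mathcal F_B$. If $\mathcal H$ is replaced in the definition of $\mathcal G_{B,N,D}$ by any nonempty model contained in $\mathcal F_B$, the same proofs give Theorems 1 and 2 for densities in that model, with a prior carried by the model itself.

Three cases are not covered. Condition (5) restricts $\varepsilon^2$ to be at least of order $(\log n)^2/n$, so we obtain no sharp comparison at the parametric rate. The $L_1$ and supremum losses are not regular. Finally, the perturbation argument requires the density to be bounded away from zero and infinity.

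## APPENDIX

For Proposition 1 we need an entropy bound.

LEMMA 1. *There is $C_1$, depending only on $B$, such that every nonempty $\mathcal G=\mathcal G_{B,N,D}$ has a subset $\mathcal N$ with $|\mathcal N|\le e^{C_1D}$ and $d_H^2(g,\mathcal N)\le C_1D/N$ for all $g\in\mathcal G$.*

PROOF. Write $K(f,g)=\int f\log(f/g)$. If $T$ has values in $[1/B,B]$, the density $\bar T=T/\int T$ has values in $[B^{-2},B^2]$. For $g\in\mathcal F_B$ we have $\|\bar T-g\|\le(1+B^2)\|T-g\|$, whence

$$K(g,\bar T)\le\int\frac{(g-\bar T)^2}{\bar T}\le B^2(1+B^2)^2\|T-g\|^2.$$

Consider the probability density

$$q=\frac1D\sum_{j\le D}\prod_{t=0}^{N-1}\bar T_t^{j,B}(x_1,\dots,x_t;x_{t+1}).$$

By the definition of $\mathcal G$, we have $K(p_g,q)\le C_0D$ for all $g\in\mathcal G$, with $C_0$ depending only on $B$.

Let $J=\lceil e^{2C_0D+2}\rceil$ and $\delta^2=2\log(2J)/N$. Suppose that $g_1,\dots,g_J\in\mathcal G$ have mutual Hellinger distances at least $\delta$. The sets $S_i=\{p_{g_i}>p_{g_k}\text{ for all }k\ne i\}$ are disjoint, and

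$$P_{g_i}(S_i^c)\le\sum_{k\ne i}\int\sqrt{p_{g_i}p_{g_k}}\le Je^{-N\delta^2/2}=\tfrac12 .$$

Some $S_i$ has $q$-probability at most $1/J$. Restricting the divergence to the partition $\{S_i,S_i^c\}$ gives $K(p_{g_i},q)\ge\frac12\log J-\log2>C_0D$, a contradiction. A maximal $\delta$-separated subset of $\mathcal G$ therefore has fewer than $J$ points, and serves as $\mathcal N$. $\square$

PROOF OF PROPOSITION 1. Let $\upsilon$ be the uniform distribution on $\mathcal N$. For $g,g_0\in\mathcal F_B$ we have $\int g^2/g_0\le1+4B^2d_H^2(g,g_0)$. Thus Lemma 1 gives

$$\int p_g^2/m_\upsilon\le V:=e^{(1+4B^2)C_1D},\qquad g\in\mathcal G.$$

The functional $\Phi(\sigma)=\int q\log m_\sigma$ is bounded on the finitely supported probability measures on $\mathcal G$. Let $t=B^{-4N}/2$, and choose $\sigma$ with $\Phi(\sigma)\ge\sup\Phi-t/2$. For $g\in\mathcal G$ put $z=p_g/m_\sigma-1$, so that $|z|\le B^{2N}$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we get

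$$t/2\ge\Phi((1-t)\sigma+t\delta_g)-\Phi(\sigma)\ge t\int qz-t/2 .$$

Hence $\int qz\le1$, and so $E_g(q/m_\sigma)\le2$.

Let $\hat\sigma$ be the empirical measure of $\lceil V^2\rceil$ independent draws from $\sigma$, and let $\Delta=|m_{\hat\sigma}-m_\sigma|/m_\upsilon$. The mean of $\int\Delta^2m_\upsilon$ over the draws is at most

$$V^{-2}\sum_g\sigma(g)\int p_g^2/m_\upsilon\le V^{-1}.$$

Fix a realization with $\int\Delta^2m_\upsilon\le V^{-1}$. By the Cauchy–Schwarz inequality, $E_g\Delta\le1$ for every $g\in\mathcal G$.

Put $\nu=(\hat\sigma+\upsilon)/2$. Then $m_\sigma\le m_{\hat\sigma}+\Delta m_\upsilon\le2(1+\Delta)m_\nu$, so

$$E_g\sqrt{q/m_\nu}\le\{E_g(q/m_\sigma)\,E_g(m_\sigma/m_\nu)\}^{1/2}\le\sqrt8 .$$

Also $E_g(p_g/m_\nu)\le2V$, and $\nu$ has at most $3V^2$ atoms. This proves the assertions on $\mathcal G$ for a suitable $A_B$. Fatou's lemma, applied along an almost everywhere convergent sequence, extends (2) to the closure. $\square$

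The next lemma expresses the fact that the prior contains its own corrections.

LEMMA 2. *For every index $a=(B,i,s,N,l,D)$ and every $f\in\overline{\mathcal G}_{B,N,D}$,*

$$E_f\sqrt{q_a^{\bar\mu}/m_{\Pi_B}}\le CN\,\omega_a^{-1/2}e^{\sqrt{\kappa_a}/2}.\tag{14}$$

PROOF. Put $\alpha=\omega_ae^{-\sqrt{\kappa_a}}$. By (4), $m_{\Pi_B}\ge2^{-r-2}\alpha\,m_{\nu_{r,a}}$ for every $r$. Therefore (2) gives

$$E_f\sqrt{2^{-r-1}q_a^{\mu_r}/m_{\Pi_B}}\le3\sqrt{2/\alpha}.$$

We use this for $r<R=\lceil2N\log_2B\rceil$. The remainder $\tilde q=\sum_{r\ge R}2^{-r-1}q_a^{\mu_r}$ has integral at most $B^{-2N}$. Since $p_f\le B^N$ and $m_{\Pi_B}\ge\alpha B^{-N}/4$, we have $E_f(\tilde q/m_{\Pi_B})\le4/\alpha$. By subadditivity of the square root, the left side of (14) is at most $(3\sqrt2R+2)\alpha^{-1/2}$. $\square$

In the two remaining proofs, put $D=\lceil n\varepsilon^2\rceil+j$ and $\kappa=A_BD$. By (5), $f$ belongs to both $\overline{\mathcal G}_{B,n,D}$ and $\overline{\mathcal G}_{B,n+1,D}$, and

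$$\log^2(n+2)\le n\varepsilon^2\le D\le\kappa\le Cn\varepsilon^2\le Cn .$$

PROOF OF PROPOSITION 2. Let $\Pi'$ be either $\Pi$ or $\Pi_B$, and take $a=(B,1,0,n,4B^2,D)$. Its probe is zero, so $q_a^{\bar\mu}=m_{\bar\mu}$. By (14), and by (2) for $\nu_{0,a}$,

$$E_f\sqrt{m_{\bar\mu}/m_{\Pi'}}\le Cn^7e^{\sqrt\kappa/2},\qquad E_f(p_f/m_{\Pi'})\le e^{Cn\varepsilon^2}.\tag{15}$$

Let $\Pi'_k$ be the sum of the terms of $\Pi'$ of complexity $k$, and let $W_k=m_{\Pi_k'}/m_{\Pi'}\le1$ be its posterior weight. Since $\Pi_k'\le e^{-\sqrt k}\bar\mu$, we have

$$E_fW_k\le E_f\sqrt{W_k}\le Cn^7e^{(\sqrt\kappa-\sqrt k)/2}.$$

For $k>400\kappa$, the exponent is at most $-9\sqrt\kappa-\sqrt k/40$. Thus, for every $p\ge0$,

$$\sum_{k>400\kappa}k^p\,E_fW_k\le C_p\,n^7e^{-9\sqrt\kappa}\le C_p\,n^{-2}.\tag{16}$$

Let $\Pi^*=\sum_{k\le400\kappa}\Pi'_k$. Each of its terms has at most $e^{400\kappa}$ atoms, so $\sum_g\sqrt{\Pi^*(g)}\le Ce^{200\kappa}$. For $t>0$, let $U_t$ be the sum of $\Pi^*(g)p_g$ over all $g$ with $d_H^2(f,g)>t$. Then

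$$E_f\sqrt{U_t/p_f}\le Ce^{200\kappa-nt/2}.$$

As $U_t\le m_{\Pi'}$, the Cauchy–Schwarz inequality and (15) yield

$$E_f\frac{U_t}{m_{\Pi'}}\le E_f\Big(\frac{U_t}{m_{\Pi'}}\Big)^{1/4}\le\Big\{E_f\sqrt{\frac{U_t}{p_f}}\;E_f\sqrt{\frac{p_f}{m_{\Pi'}}}\Big\}^{1/2}\le e^{Cn\varepsilon^2-nt/4}.\tag{17}$$

By (16) and (17),

$$E_f\,\Pi'\big(d_H^2(f,g)>t\mid X^n\big)\le Cn^{-2}+\min\{1,e^{Cn\varepsilon^2-nt/4}\}.$$

Integrating against $2t\,dt$ over $(0,2)$ bounds the expected posterior mean of $d_H^4(f,g)$ by $C\varepsilon^4$. On $\mathcal F_B$ we have $\|g-f\|^2\le4Bd_H^2(f,g)$, and Jensen's inequality handles $u$. This proves (6).

For (7) only the free version matters, and we take $\Pi'=\Pi$. An atom of a term of complexity $k$ has $b(g)\le k$, so (16) covers the terms with $k>400\kappa$. Let $g$ be an atom of one of the remaining terms of $\Pi-\Pi_B$, whose index has entries $B'\ne B$ and $D'$. Then $b(g)$ and $D'$ are at most $Cn$.

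If $B'>B$, then $f\in\mathcal F_{B'-1}$ and $g\in\mathcal O_{B',D'}$. If $B'<B$, then $g\in\mathcal F_{B-1}$ and $f\in\mathcal O_{B,D}$. In either case $d_H^2(f,g)>c/\log^2(n+2)$, and (17) gives the second term of (7). $\square$

PROOF OF PROPOSITION 3. Put $v=\varepsilon^2+E_f\langle\|\psi_g\|^2\rangle$. If $\theta>1$, then (8) follows from (6) and the Cauchy–Schwarz inequality. Assume $\theta\le1$.

Let $N=n+1$, let $l$ be either of the integers $\pm\lceil4B^2/\theta\rceil$, and let $a=(B,i,s,N,l,D)$. Since $\theta^2\ge\sqrt n/(n+1)$, we have $|l|\le Cn$, and so $\log(1/\omega_a)\le C_i\log(n+2)$. By Jensen's inequality, the bound $\Pi_B\le\bar\mu$ and (14),

$$E_f\log\frac{q_a^{\Pi_B}}{m_{\Pi_B}}\le2\log E_f\sqrt{\frac{q_a^{\bar\mu}}{m_{\Pi_B}}}\le C_i\sqrt n\,\varepsilon=C_i\,(N-s)\,\theta^2\varepsilon^2.\tag{18}$$

Write $\langle\cdot\rangle_N$ for the posterior average under $\Pi_B$ given $X^N$. By (3) and Jensen's inequality,

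$$\log\frac{q_a^{\Pi_B}}{m_{\Pi_B}}=\log\Big\langle\prod_{t=s+1}^N\Big(1+\frac{\xi_g(X_t)}l\Big)\Big\rangle_N\ \ge\sum_{t=s+1}^N\Big\langle\frac{\xi_g(X_t)}{l}-\frac{\xi_g^2(X_t)}{l^2}\Big\rangle_N .$$

The posterior is symmetric in the observations, and $\xi_g$ depends on them only through $X^s$. All terms of the sum therefore have the same expectation as the last one. By Bayes' formula,

$$\langle F(g,X_N)\rangle_N=\frac{\langle g(X_N)F(g,X_N)\rangle}{u(X_N)}$$

for every bounded $F$, and $X_N$ is independent of $X^n$. The common expectation is thus $I/l-S/l^2$, where

$$I=E_f\int\frac fu\,\langle g\xi_g\rangle,\qquad S=E_f\int\frac fu\,\langle g\xi_g^2\rangle\le Cv .$$

Comparing with (18) for both signs of $l$, we find

$$|I|\le C_i\,|l|\,\theta^2\varepsilon^2+Cv/|l|\le C_i\,\theta v.\tag{19}$$

It remains to identify $I$. Using $\int g\xi_g=0$ and $\int(f-u)=0$,

$$I=E_f\int\frac{f-u}{u}\,\langle\psi_g\rangle-E_f\Big\langle\Big(\int\psi_g\Big)\int\frac{(f-u)(g-u)}{u}\Big\rangle .$$

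By Hölder's inequality and (6), the last term has absolute value at most

$$B\,E_f\big\langle\|\psi_g\|\,\|f-u\|\,\|g-u\|\big\rangle\le C\sqrt v\,\varepsilon^2\le C\varepsilon v .$$

Together with (19), this proves (8). $\square$
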